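# Beyond Switchbacks: Near-Optimal Experiments under Carryover Effects and Arbitrary Reward Autocorrelations

Claude

*Autonomous unpublished manuscript*

## Abstract

A/B tests run over time face two obstacles at once: treatments carry over through the state of the system, and reward errors are correlated. This paper studies the resulting design problem without restricting the design or the estimator. Given a Markov decision process and an arbitrary error covariance, we seek the smallest asymptotic mean squared error over all history-dependent experiments and all estimators. A semidefinite program solves this problem up to a factor that does not depend on the horizon, the size of the state space or the covariance. For finite state spaces the factor is $9\kappa^2$, where $\kappa$ bounds the ratios between transition probabilities into the same state. Some power of $\kappa$ is unavoidable unless P = NP. For linear Gaussian dynamics the factor is arbitrarily close to $\pi/2$, however strong the carryover, and any constant below $\pi/2$ is NP-hard. In contrast, the best fixed-interval switchback can lose a factor proportional to the horizon.

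## 1 Introduction

***Motivation.*** A platform that compares two market-wide policies must decide when to run each of them. Wen et al. (2025) model such an experiment as a Markov decision process (MDP) with autocorrelated reward errors. They compare fixed-interval switchbacks with the alternating-day design, for three standard estimators. Their comparison is a lower bound, consisting of an autocorrelation term minus a term proportional to the size of the carryover effect. It is therefore informative mainly when carryover is weak. It also leaves open the question that motivates it: given both effects, which experiment should be run?

***Challenges.*** Two difficulties arise.

1. **Correlation couples all periods.** With independent errors, the information in a design depends only on its occupancy measure, which can be optimized by convex programming. With correlated errors, it depends on the joint law of the state-action pairs at every two times. Even without states, these laws form a cut polytope.
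2. **Carryover couples the decisions.** A relaxed solution cannot be rounded one action at a time, because each action changes the states in which later actions are taken. A competing design may also react to every past state and reward.

***Contributions.*** Let $V^*$ be the smallest asymptotic variance over all designs and estimators. We determine how closely it can be approached in polynomial time, for every error covariance.

| Dynamics | Achievable multiple of $V^*$ | NP-hard multiple |
|---|---|---|
| Finite states, transition ratios at most $\kappa$ | $9\kappa^2$ | $\kappa^{c_*}$, for an absolute $c_*>0$ and large $\kappa$ |
| Linear Gaussian, any carryover | $\pi/2+\varepsilon$ | $\pi/2-\varepsilon$ |

(i) In the finite model, the proposed design draws a **Markov policy at random each morning**. Its analysis rests on a Grothendieck-type inequality for MDPs (Lemmas 3 and 4). Up to a constant, these designs dominate the second-moment matrix of the state-action visits of every history-dependent design.

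(ii) The hardness factor $\kappa^{c_*}$ comes from the **interplay** of the two effects. With uncorrelated errors the finite problem is convex. With a single state it is approximable within $\pi/2+\varepsilon$.

(iii) The guarantees hold with **unknown dynamics and covariance**, after a pilot of negligible length.

(iv) **Fixed-interval switchbacks have no such guarantee.** In a moving-average model considered by Wen et al., every such design loses a factor of order $T$ with every estimator. The factor exceeds ten at their horizon $T=48$.

## 2 Related Works

Three lines of research bear on this paper.

***Switchback experiments.*** Bojinov et al. (2023), Hu & Wager (2022), Xiong et al. (2024) and Wen et al. (2025) analyze families of switchbacks paired with given estimators. Guo & Liang (2026) and Hu (2026) study Markov and random-duration switching. Sun et al. (2024) optimize designs in ARMA models under a small-signal approximation. Wu et al. (2026) show that, in general time series, the exactly optimal design can depend on the entire history, and they search for it with transformers. In the model of Wen et al., our results bound what the history is worth and what any efficient search can guarantee.

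***Optimal design in MDPs.*** Glynn et al. (2020), Wagenmaker & Jamieson (2022) and Mutný et al. (2023) optimize designs through occupancy measures. Li et al. (2023) minimize the efficiency bounds of Kallus & Uehara (2020). The Markov models in these papers have serially independent reward noise. Kiefer & Wynn (1984) treat autoregressive errors without carryover. To our knowledge, no earlier efficient method has a guarantee against all history-dependent designs under both state-mediated carryover and an arbitrary covariance.

***Semidefinite rounding.*** Rounding by Gaussian signs is due to Goemans & Williamson (1995), and its $2/\pi$ guarantee to Nesterov (1998). Bhat et al. (2020) apply it to covariate balance in A/B tests. The closest precedent is Manchester (2010), who obtains the factor $2/\pi$ for bounded open-loop inputs to linear systems. Our result for the linear model extends his argument to designs with feedback, and its hardness is derived from Briët et al. (2015) and Bhattiprolu et al. (2018). The finite model, in which the trajectory depends nonlinearly on the actions, requires a new relaxation, rounding scheme and reduction.

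## 3 Preliminaries

***Data.*** The experiment has $n$ days of $T$ periods each. In period $t$ we observe a state $S_t$, choose $A_t\in\{0,1\}$ and receive a reward $R_t$. Write $X_t=(S_t,A_t)$, $X=(X_t)_{t\le T}$ and $Z_t=2A_t-1$.

***Model.*** The initial state has law $p_0$. Given the past, $S_{t+1}$ has law $p_t(\cdot\mid X_t)$. The rewards are
$$R_t=r_t(X_t)+e_t .$$
The vector $e=(e_t)_t$ has mean zero and an arbitrary covariance $\Sigma\succ0$. It is independent of the state noise and of the experimenter's randomization. Noise is independent across days. We consider two specifications.

* **Finite model.** The state space $\mathcal S$ is finite. The $r_t$ and $p_t$ are unrestricted, except that all probabilities are positive, as in Assumption 6 of Wen et al.
* **Linear model.** The states lie in $\mathbb R^d$, $S_1=\phi_0+\xi_0$, and
$$r_t(X_t)=\alpha_t+\beta_t^\top S_t+\gamma_tA_t,\qquad S_{t+1}=\phi_t+\Phi_tS_t+\Gamma_tA_t+\xi_t ,$$
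with independent $\xi_t\sim N(0,\Lambda_t)$ and $\Lambda_t\succ0$. Neither stability nor small $\Gamma_t$ is assumed. The case $d=0$ is the finite model with one state.

Let $\theta$ collect the reward and transition parameters: rewards and free probabilities in the finite model, and regression coefficients in the linear model. Let $\vartheta$ consist of $\theta$ and the covariance matrices.

***Designs.*** A *design* $D$ draws a random seed at the start of a day. It then chooses $A_t$ as any function of the seed, $S_t$ and all earlier states, actions and rewards. It is *reward-blind* if it ignores the rewards. An *experiment* selects each day's design using the data of earlier days.

The $m$-switchback reverses the action every $m$ periods, and $m=T$ gives the alternating-day (AD) design. We draw the first action of these designs by a fair coin. The design that tosses a new fair coin in every period is denoted by $D^\circ$, with expectation $\mathbb E^\circ$.

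***Objective.*** The target is
$$\mathrm{ATE}=\frac1T\sum_{t=1}^T(\mathbb E^1R_t-\mathbb E^0R_t),$$
where $\mathbb E^a$ refers to always taking action $a$. Let $c=\nabla_\theta\mathrm{ATE}$.

For a direction $h$ in $\theta$, let $g_t$ and $\ell_t$ be the derivatives of $r_t$ and $\log p_t$ along $h$, and put $g(X)=(g_t(X_t))_t$. Define the information matrix $I(D)$ by
$$h^\top I(D)h=\mathbb E_D\big[g(X)^\top\Sigma^{-1}g(X)\big]+\sum_{t=0}^{T-1}\mathbb E_D\,\ell_t^2 . \tag{1}$$
The variance of a design and the optimal variance are
$$V(D)=\sup_h\{2c^\top h-h^\top I(D)h\},\qquad V^*=\inf_DV(D). \tag{2}$$
Thus $V(D)=c^\top I(D)^{-1}c$ when $I(D)$ is invertible. Theorem 3 shows that, under Gaussian errors, no experiment and estimator can have local asymptotic mean squared error (MSE) below $V^*/n$.

## 4 Near-Optimal Designs

***Toy example.*** Let $R_t=\alpha_t+\gamma_tA_t+e_t$ with
$$e_t=(u_t+u_{t+1}+u_{t+2})/\sqrt3$$
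for standard white noise $u$. This is the covariance in Corollary 2 of Wen et al. with $K=3$. There is no carryover and no negative correlation, so their workflow recommends $m=1$. That design has variance of order $1/T$.

Now treat every third period, starting at a random phase. Weight treated rewards by $3/T$ and control rewards by $-3/(2T)$. The weighted sum is unbiased. Any three consecutive weights add to zero, so all but four of the noise terms cancel, and the variance is $6/T^2$. The gain requires choosing the schedule and the estimator together. The methods below do this for any covariance and in the presence of carryover.

### 4.1 Methods

Both methods optimize a moment matrix $M(D)$.

* In the finite model, let $N$ be the vector of indicators $\mathbb I(X_t=x)$ over all $(t,x)$, and set $M(D)=\mathbb E_DNN^\top$.
* In the linear model, let $\xi=(\xi_0,\dots,\xi_{T-1})$, and let $M(D)$ be the covariance matrix of $(\xi,Z)$.

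Write $M^\circ=M(D^\circ)$. By Lemma 1, $V(D)=V[M(D)]$ for a convex function $V[\cdot]$ whose epigraph is a linear matrix inequality. Each minimization below is therefore a semidefinite program.

***Finite model.*** Fix a lag $L\ge1$. Let $\nu_t(s)$ and $\bar\nu_t(s)$ be the smallest and largest probabilities of $S_t=s$, over all values of $X_{t-L}$ and all policies used afterwards. For $t\le L$, start from $p_0$ instead. Both are computed by dynamic programming. The strength of the carryover at lag $L$ is measured by
$$\kappa=\max_{t,s}\ \bar\nu_t(s)/\nu_t(s).$$
For $L=1$, this is the largest ratio $p_t(s\mid x)/p_t(s\mid x')$. A larger $L$ suits systems that forget their past slowly.

Let $B$ be the matrix with columns
$$B_{t,s}=\frac{\nu_t(s)}2\Big\{\mathbb E^\circ[N\mid X_t=(s,1)]-\mathbb E^\circ[N\mid X_t=(s,0)]\Big\}.$$
For a correlation matrix $C$ indexed by the pairs $(t,s)$, put
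$$M_C=\lambda M^\circ+(1-\lambda)\frac2\pi BCB^\top,\qquad \lambda=\frac{\sqrt{L+2}}{\sqrt{L+2}+\sqrt{\pi\kappa/2}} .$$

> **Algorithm 1 (finite model).**
> 1. Minimize $V[M_C]$ over correlation matrices $C$.
> 2. On each day, run $D^\circ$ with probability $\lambda$.
> 3. Otherwise draw $G\sim N(0,C)$, set $y=\operatorname{sign}(G)$, and run the Markov policy
> $$\mathbb P(A_t=1\mid S_t=s)=\frac12+\frac{y_{t,s}\,\nu_t(s)}{2\,d^y_t(s)} . \tag{3}$$
> Here $d_t^y$ is the law of $S_t$ under the rules (3) for the earlier periods, computed by forward recursion.

Since $d^y_t\ge\nu_t$, expression (3) is a probability. The division by $d_t^y$ is the key step. It compensates for the carryover of all earlier decisions, and makes the expected visit vector exactly affine in $y$.

***Linear model.*** Let $\Lambda=\operatorname{diag}(\Lambda_0,\dots,\Lambda_{T-1})$. Let $\mathcal K$ be the set of matrices
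$$M=\begin{pmatrix}\Lambda&K^\top\\K&C\end{pmatrix}\succeq0,\qquad C_{tt}=1,\qquad K_{t,u}=0\ \text{ for }u\ge t .$$
Here $K_{t,u}$ is the block that pairs $Z_t$ with $\xi_u$. The last constraint says that actions cannot anticipate the state noise.

> **Algorithm 2 (linear model).** Fix a small $\varepsilon'>0$.
> 1. Minimize $V[(1-\varepsilon')M+\varepsilon'M^\circ]$ over $M\in\mathcal K$.
> 2. On each day, run $D^\circ$ with probability $\varepsilon'$.
> 3. Otherwise draw $G\sim N(0,\,C-K\Lambda^{-1}K^\top)$ and an independent sign $\chi$ with mean $\sqrt{2/\pi}$. Set
> $$Z_t=\chi\operatorname{sign}\Big(G_t+\sum_{u<t}K_{t,u}\Lambda_u^{-1}\xi_u\Big),$$
> where the $\xi_u$ are computed as residuals of the observed states.

***Estimation.*** Suppose that $\vartheta$ lies in the interior of a known compact convex set of valid parameters.

First run $D^\circ$ for $n_0=\lceil n^{2/3}\rceil$ days. Estimate $\vartheta$ by transition frequencies, least squares and residual covariances, and project the result onto that set to obtain $\hat\vartheta$.

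On the remaining days, run the design $\hat D$ that the relevant algorithm returns for $\hat\vartheta$. Let $\hat g$ and $\hat\ell$ correspond to $\hat h=I(\hat D)^{-1}c$, with every quantity evaluated at $\hat\vartheta$. Report
$$\widehat{\mathrm{ATE}}=\mathrm{ATE}(\hat\theta)+\frac1{n-n_0}\sum_{i>n_0}\psi_i,\qquad \psi=\hat g(X)^\top\hat\Sigma^{-1}\{R-\hat r(X)\}+\sum_{t}\hat\ell_t , \tag{4}$$
where $\psi_i$ is the value of $\psi$ on day $i$.

### 4.2 Theoretical analysis

Define
$$\rho=\kappa\Big(\sqrt{L+2}+\sqrt{\pi\kappa/2}\Big)^2\ \text{ in the finite model},\qquad \rho=\frac\pi2\ \text{ in the linear model}.$$
For $L=1$, the first value is below $8.92\,\kappa^2$. In computational statements, the input $\vartheta$ is rational.

**Theorem 1 (Near-optimality).** *For every $T$, every $\Sigma\succ0$ and every $\varepsilon\in(0,1)$, Algorithms 1 and 2 yield a design $D$ with*
$$V(D)\le(1+\varepsilon)\,\rho\,V^* .$$
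*The design, and a number between $V^*$ and $(1+\varepsilon)\rho V^*$, are computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

The infimum $V^*$ ranges over all history-dependent designs. Yet $\rho$ does not depend on $T$, on the size of the state space, or on the signs, range or condition number of $\Sigma$. The next result shows that the losses in Theorem 1 are inherent.

**Theorem 2 (Limits of efficient design).**

*(i) There is an absolute constant $c_*>0$ such that, for every sufficiently large fixed $\kappa_0$, it is NP-hard to approximate $V^*$ within $\kappa_0^{c_*}$ in finite models with $\kappa\le\kappa_0$ at lag $L=1$.*

*(ii) It is NP-hard to approximate $V^*$ within any constant below $\pi/2$ in the linear model, even for $d=0$.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm outputs polynomial-time executable designs that always achieve these ratios.*

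The approximation threshold is thus exactly $\pi/2$ for linear dynamics, and $\kappa^{\Theta(1)}$ for finite dynamics. We next translate $V^*$ into MSE. For a sequence of experiments and estimators, let
$$\mathcal R_n(b)=\sup_{\|\theta'-\theta\|\le b/\sqrt n}\ n\,\mathbb E_{\theta'}\big\{\widehat{\mathrm{ATE}}-\mathrm{ATE}(\theta')\big\}^2 .$$

**Theorem 3 (All experiments and estimators).**

*(i) If $e$ is Gaussian, every sequence of experiments and estimators satisfies*
$$\lim_{b\to\infty}\liminf_{n}\mathcal R_n(b)\ge V^*,$$
*even if the covariance matrices are known.*

*(ii) For any error law with covariance $\Sigma$ and finite eighth moments, procedure (4) satisfies*
$$\limsup_n\mathcal R_n(b)\le(1+\varepsilon)\rho V^*\quad\text{for every }b.$$

We close with two consequences. The first completes the toy example. The second shows that, under linear dynamics, a platform loses only a constant factor if it cannot react to the state.

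**Corollary 1 (Moving average).** *In the toy example with $T\ge3$, every mixture $D$ of $m$-switchbacks, including AD, satisfies*
$$V(D)\ge\frac4{3(T+2)} .$$
*In contrast, $V^*\le6/T^2$, and Algorithm 2 achieves at most $3\pi(1+\varepsilon)/T^2$.*

**Corollary 2 (Schedules fixed in advance).** *In Algorithm 2, replace Step 3 by $Z=\operatorname{sign}(G)$ with $G\sim N(0,C)$. The resulting design satisfies $V(D)\le(1+\varepsilon)(1+\pi/2)V^*$.*

## 5 Discussion

The results suggest a procedure that needs no prior judgment about the strength of the carryover or the signs of the correlations.

(i) Estimate the dynamics and the error covariance from a pilot.

(ii) Solve the semidefinite program. Any list of familiar designs can be added as mixture components with free weights, so that the output is no worse than any of them up to the tolerance.

(iii) Draw a new policy each morning, and weight the reward residuals by $\hat\Sigma^{-1}$ as in (4).

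Several limitations remain. In the finite model, the optimal exponent of $\kappa$ is only located between $c_*$ and $2$, and $\rho$ is a worst-case bound that can be large. Theorem 3 lets $n$ grow with $T$ fixed, and we have not studied short experiments numerically. For non-Gaussian errors, methods that exploit the error law may do better than $V^*$. Finally, the analysis requires the reward errors to be independent of the state noise.

## Appendix A. Proofs of Theorems and Corollaries

### A.1 Two preliminary lemmas

**Lemma 1.** *(a) At a fixed $\vartheta$, every design induces the same law of $X$ as some reward-blind design.*

*(b) There is a linear, order-preserving map $M\mapsto I[M]$ such that $V(D)=V[M(D)]$, where*
$$V[M]=\sup_h\{2c^\top h-h^\top I[M]h\}.$$
*In the linear model, $h$ here omits the intercepts. Moreover $I[M^\circ]\succ0$, and for $\tau>0$,*
$$M\preceq\tau M'\quad\Longrightarrow\quad V[M']\le\tau V[M]. \tag{5}$$

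*Proof.* (a) Put an independent copy of $e$ in the seed, and feed the design the rewards computed from that copy.

(b) In the finite model, $g(X)$ is linear in $N$. The first term of (1) is therefore the expectation of a positive semidefinite quadratic form in $N$. The second term is a nonnegative combination of the probabilities $\mathbb P(X_t=x)$, which are the diagonal entries of $M(D)$. For $t=0$, use $\sum_x\mathbb P(X_1=x)=1$.

In the linear model, denote the coordinates of $h$ by dots. Then
$$g_t(X_t)=\dot\alpha_t+\dot\beta_t^\top S_t+\dot\gamma_tA_t,\qquad \mathbb E(\ell_t^2\mid X_t)=\big\|\Lambda_t^{-1/2}(\dot\phi_t+\dot\Phi_tS_t+\dot\Gamma_tA_t)\big\|^2 .$$
The ATE does not depend on the intercepts. Maximizing (2) over $\dot\alpha$ and $\dot\phi$ therefore centers these affine expressions. Each $(S_t,A_t)$ is affine in $(\xi,Z)$, so what remains is the expectation of a positive semidefinite form in the centered vector $(\xi,Z)$.

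In both cases $h^\top I[M]h=\operatorname{tr}(\Omega_hM)$, where $\Omega_h\succeq0$ is quadratic in $h$. Hence $V[\cdot]$ is decreasing, and $V[M/\tau]=\tau V[M]$. This gives (5).

Under $D^\circ$, every pair $(t,x)$ has positive probability in the finite model, and every $(S_t,A_t)$ has a nonsingular covariance in the linear model. Since $\Sigma^{-1}\succ0$, both $I[M^\circ]$ and $I(D^\circ)$ are positive definite. ∎

By a Schur complement, $V[M]\le v$ holds exactly when $\begin{pmatrix}I[M]&c\\c^\top&v\end{pmatrix}\succeq0$. The next lemma is the classical fact behind Nesterov's bound.

**Lemma 2.** *Let $(\xi,Y)$ be a centered Gaussian vector with $\operatorname{Var}Y_j=1$ for all $j$. Then*
$$\operatorname{Cov}(\operatorname{sign}Y,\xi)=\sqrt{2/\pi}\,\operatorname{Cov}(Y,\xi),\qquad \operatorname{Cov}(\operatorname{sign}Y)\succeq\frac2\pi\operatorname{Cov}(Y).$$

*Proof.* Each coordinate of $(\xi,Y)$ is a multiple of $Y_j$ plus a variable independent of $Y_j$. Since $\mathbb E|Y_j|=\sqrt{2/\pi}$, the vector $\operatorname{sign}Y-\sqrt{2/\pi}\,Y$ is uncorrelated with $(\xi,Y)$. Both claims follow. ∎

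### A.2 Proof of Theorem 1 and Corollaries 1–2

We begin with the finite model. Fix a vector $w$, and let
$$F=w^\top N=\sum_tw_t(X_t).$$
Define its action values, values and advantages under $D^\circ$:
$$q_t(x)=\mathbb E^\circ\Big[\sum_{u\ge t}w_u(X_u)\,\Big|\,X_t=x\Big],\qquad U_t(s)=\frac{q_t(s,1)+q_t(s,0)}2,\qquad a_t(s)=\frac{q_t(s,1)-q_t(s,0)}2 .$$
Under $D^\circ$, the action $A_t$ is independent of $(X_1,\dots,X_{t-1},S_t)$. Hence
$$w^\top B_{t,s}=\nu_t(s)\,a_t(s). \tag{6}$$

Put $\Delta_1=U_1(S_1)$, and $\Delta_t=U_t(S_t)-\mathbb E[U_t(S_t)\mid X_{t-1}]$ for $t\ge2$. With $U_{T+1}=0$, the Bellman equation reads
$$w_t(X_t)=U_t(S_t)+Z_ta_t(S_t)-\mathbb E[U_{t+1}(S_{t+1})\mid X_t].$$
Summing over $t$ gives
$$F=\sum_t\Delta_t+\sum_tZ_t\,a_t(S_t). \tag{7}$$
This is a pathwise form of the performance difference lemma (Kakade & Langford, 2002). It holds under every design.

**Lemma 3 (Relaxation).** *For every design $D$, there is a correlation matrix $C$ with $M(D)\preceq\rho M_C$.*

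*Proof.* By Lemma 1(a), assume that $D$ is reward-blind. Let $\mathcal F_t$ be generated by the seed and $X_1,\dots,X_t$, and by the seed alone for $t\le0$. The definition of $\kappa$ gives
$$\mathbb P_D(S_t=s\mid\mathcal F_{t-L})\le\kappa\nu_t(s)\le\kappa\,\mathbb P^\circ(S_t=s). \tag{8}$$
Therefore the variables
$$\zeta_{t,s}=\frac{\mathbb E_D[Z_t\,\mathbb I(S_t=s)\mid\mathcal F_{t-L}]}{\kappa\nu_t(s)}$$
lie in $[-1,1]$. Obtain $C$ from $\mathbb E_D\zeta\zeta^\top$ by raising its diagonal entries to one. Then $C$ is a correlation matrix, $C\succeq\mathbb E_D\zeta\zeta^\top$, and $C$ does not depend on $w$.

Let $b_t=Z_ta_t(S_t)-\mathbb E_D[Z_ta_t(S_t)\mid\mathcal F_{t-L}]$. By (6) and (7),
$$F=\sum_t\Delta_t+\sum_tb_t+\kappa\,w^\top B\zeta . \tag{9}$$
Put $s_1^2=\sum_t\mathbb E^\circ\Delta_t^2$ and $s_2^2=\sum_t\mathbb E^\circ a_t(S_t)^2$. Under $D^\circ$, all $2T$ terms in (7) are orthogonal, so
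$$s_1^2+s_2^2=w^\top M^\circ w .$$
We bound the three terms of (9) under $D$.

**First term.** The $\Delta_t$ are orthogonal by the Markov property. The law of $\Delta_1$, and the law of $\Delta_t$ given $X_{t-1}$, do not depend on the design. By (8),
$$\mathbb P_D(X_{t-1}=x)\le2\kappa\,\mathbb P^\circ(X_{t-1}=x).$$
Hence $\mathbb E_D(\sum_t\Delta_t)^2\le2\kappa s_1^2$.

**Second term.** Each $b_t$ is $\mathcal F_t$-measurable and has mean zero given $\mathcal F_{t-L}$. The terms within each residue class modulo $L$ are therefore orthogonal. By Cauchy–Schwarz over the classes, and then (8),
$$\mathbb E_D\Big(\sum_tb_t\Big)^2\le L\sum_t\mathbb E_Db_t^2\le L\sum_t\mathbb E_Da_t(S_t)^2\le L\kappa s_2^2 .$$

**Third term.** Its second moment is at most $\kappa^2w^\top BCB^\top w$.

Let $k_1=\sqrt{(L+2)\kappa}$ and $k_2=\kappa\sqrt{\pi/2}$. Then $\rho=(k_1+k_2)^2$ and $\lambda=k_1/(k_1+k_2)$. We also have
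$$\sqrt{2\kappa}\,s_1+\sqrt{L\kappa}\,s_2\le k_1(s_1^2+s_2^2)^{1/2}.$$
The triangle inequality in $L^2$ now gives
$$\big(w^\top M(D)w\big)^{1/2}\le k_1\big(w^\top M^\circ w\big)^{1/2}+k_2\Big(\frac2\pi w^\top BCB^\top w\Big)^{1/2}.$$
By Cauchy–Schwarz, the square of the right side is at most $(k_1+k_2)^2\,w^\top M_Cw$. Since $w$ was arbitrary, the lemma follows. ∎

**Lemma 4 (Rounding).** *For every correlation matrix $C$, the design $D_C$ in Steps 2–3 of Algorithm 1 satisfies $M(D_C)\succeq M_C$.*

*Proof.* Under the policy (3),
$$\mathbb E[Z_t\,\mathbb I(S_t=s)\mid y]=d^y_t(s)\cdot\frac{y_{t,s}\nu_t(s)}{d^y_t(s)}=y_{t,s}\,\nu_t(s).$$
Taking expectations in (7) and using (6) gives
$$\mathbb E(F\mid y)=\mathbb E^\circ F+w^\top By .$$
On the days that use Step 3, Lemma 2 thus yields
$$\mathbb EF^2\ge\operatorname{Var}\{\mathbb E(F\mid y)\}\ge\frac2\pi\,w^\top BCB^\top w .$$
On the other days, $\mathbb EF^2=w^\top M^\circ w$. ∎

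**Proof of Theorem 1.** In the finite model, let $C^*$ minimize $V[M_C]$. For any design $D$, take $C$ from Lemma 3. By Lemma 4 and (5),
$$V^*\le V(D_{C^*})\le V[M_{C^*}]\le V[M_C]\le\rho V(D).$$
Taking the infimum over $D$ proves the bound.

In the linear model, $\xi_u$ is independent of $Z_t$ for $u\ge t$ under every design, and $\operatorname{Var}Z_t\le1$. Raising these variances to one shows that every $M(D)$ is dominated by an element of $\mathcal K$. By (5), the value $v$ of the program in Step 1 satisfies $v\le V^*/(1-\varepsilon')$.

Let $M$ be the minimizer, and put $Y=G+K\Lambda^{-1}\xi$. The vector $(\xi,Y)$ is Gaussian with covariance $M$, and Step 3 sets $Z=\chi\operatorname{sign}Y$. Lemma 2 and $\mathbb E\chi=\sqrt{2/\pi}$ give
$$\operatorname{Cov}(Z,\xi)=\frac2\pi K,\qquad \operatorname{Cov}(Z)\succeq\frac2\pi C .$$
The covariance of $(\xi,Z)$ therefore exceeds $(2/\pi)M$ by a block-diagonal positive semidefinite matrix. Both components of the design have mean-zero $(\xi,Z)$, so their covariances average. The output $D$ thus satisfies
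$$M(D)\succeq\frac2\pi\{(1-\varepsilon')M+\varepsilon'M^\circ\}.$$
Consequently,
$$V^*\le V(D)\le\frac\pi2v\le\frac{\pi}{2(1-\varepsilon')}V^* .$$
Take $\varepsilon'=\varepsilon/4$.

It remains to check the running time. Both programs have polynomial size and compact convex feasible sets. Their information matrices dominate $\lambda I[M^\circ]$ and $\varepsilon'I[M^\circ]$, respectively. Their values and Lipschitz constants therefore have bounds of polynomial bit length. The ellipsoid method (Grötschel et al., 1988) reaches relative error $\varepsilon/4$ in the stated time, with $\pi$ and $\lambda$ replaced by rational approximations. ∎

**Proof of Corollary 2.** For $M\in\mathcal K$, Cauchy–Schwarz gives
$$M\preceq\operatorname{diag}\big\{(1+\tfrac\pi2)\Lambda,\ (1+\tfrac2\pi)C\big\}=(1+\tfrac\pi2)\operatorname{diag}\big(\Lambda,\tfrac2\pi C\big).$$
By Lemma 2, the modified Step 3 has a moment matrix that dominates $\operatorname{diag}(\Lambda,\frac2\pi C)$. Conclude as in Theorem 1. ∎

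**Lemma 5.** *Let $d=0$.*

*(a) Every design satisfies $V(D)\ge4/\mathbb E_D(Z^\top\Sigma^{-1}Z)$.*

*(b) Suppose that $Z$ and a weight vector $W$ are drawn in advance, with $\mathbb EW_t=0$ and $\mathbb EW_tZ_t=2/T$ for all $t$. Then $V(D)\le\mathbb E(W^\top\Sigma W)$.*

*Proof.* For (a), use in (2) the multiples of the direction with $g(X)=Z$, for which $c^\top h=2$. For (b), note that $c^\top h=\mathbb E[W^\top g(X)]$ for every $h$, and that $2W^\top g-g^\top\Sigma^{-1}g\le W^\top\Sigma W$. ∎

**Proof of Corollary 1.** In this model,
$$z^\top\Sigma^{-1}z=3\min\big\{\|x\|^2:\ x\in\mathbb R^{T+2},\ x_t+x_{t+1}+x_{t+2}=z_t\text{ for all }t\big\}.$$
Let $z$ be an $m$-switchback schedule, with $z_1=1$ by symmetry. The constraints are equivalent to
$$x_1+x_2+x_3=1,\qquad x_{t+3}-x_t=z_{t+1}-z_t .$$
The last increment equals $2(-1)^k$ at $t=km$ and is zero otherwise.

If $3\nmid m$, then $m$, $2m$ and $3m$ lie in distinct residue classes modulo 3. Within each class the increments alternate in sign. Start $x$ at $1$, $-1$ and $1$ on these three classes, respectively.

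If $3\mid m$, all increments lie in one class and alternate. Start that class at $1$ and the others at $0$.

In both cases $|x_t|\le1$ for all $t$, so $z^\top\Sigma^{-1}z\le3(T+2)$. Lemma 5(a) gives the lower bound.

The weights in the toy example satisfy Lemma 5(b), and $\mathbb EW_t^2=9/(2T^2)$. In $\sqrt3\,W^\top e$, the only nonzero coefficients of the noise $u$ are $W_1$, $-W_3$, $-W_{T-2}$ and $W_T$. Hence $\mathbb E(W^\top\Sigma W)=6/T^2$. The last claim follows from Theorem 1. ∎

### A.3 Proof of Theorem 2

**Part (i).** A Label Cover instance is a bipartite graph with edge set $\mathcal E$ and a map $f_{uv}:[q]\to[k]$ on each edge. A labeling satisfies the edge $uv$ if $f_{uv}$ sends the label of $u$ to the label of $v$. We use the following theorem (Arora et al., 1998; Feige, 1998; Raz, 1998).

> There is an absolute $c_0$ such that, for every fixed $\varepsilon\in(0,1/2]$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most $\varepsilon|\mathcal E|$ can. All left vertices have the same degree, and this degree, $q$ and $k$ are at most $\varepsilon^{-c_0}$.

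We take $\varepsilon$ rational. Measuring a labeling by a Euclidean norm, as we do below, is a standard device (see Dinur & Steurer, 2014). The task is to realize that norm as information about an ATE whose reward functions are unrestricted.

**Construction.** Take a power of two $k'\in(k,2k]$. Let $b_1,\dots,b_k\in\{\pm1\}^{k'}$ be distinct nonconstant rows of the Sylvester–Hadamard matrix. They are orthogonal, and each sums to zero.

There are $Q=2q+2$ states, numbered $0,\dots,Q-1$. Identify the states $1,\dots,Q-2$ with the signed labels $(l,\pm)$, $l\in[q]$.

The day consists of one *block* for each left vertex $u$. A block starts with $Q-1$ *counting periods*. It then has one two-period *window* $j=(u,v,i)$ for each edge $uv$ and each $i\in[k']$. Let $H$ be the common block length and $J=k'|\mathcal E|$ the number of windows. Then $T\le HJ$.

In window $j=(u,v,i)$, give each state a sign:
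$$\sigma_j(0)=-1,\qquad\sigma_j(Q-1)=1,\qquad\sigma_j(l,\pm)=\pm b_{f_{uv}(l)}(i).$$
Exactly half of the states have each sign.

Under the *nominal dynamics*, each block starts in state $0$. In counting periods, $S_{t+1}=S_t+A_t\pmod Q$. The state then stays fixed until the block ends. A design can thus select any one state per block. Always treating selects $Q-1$, and never treating selects $0$.

Set
$$\eta_1=\frac{\varepsilon}{16H},\qquad\iota=\frac{\eta_1}{16Q^2},\qquad\eta_2=\frac{\varepsilon\iota}4 .$$
Add two mutually exclusive kinds of *disturbance* to the nominal dynamics.

* Every transition, including the initial draw, is replaced with probability $\eta_2$ by a uniform draw from all states.
* The transition inside window $j$ is replaced with probability $\eta_1$ by a uniform draw from the states with the current sign $\sigma_j$.

Whatever the design, the probability that some transition into a period of a given block is disturbed is at most $2H\eta_1=\varepsilon/8$. Also,
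$$\kappa\le Q/\eta_2=1024HQ^3/\varepsilon^2\le\varepsilon^{-c_1} \tag{10}$$
for an absolute constant $c_1$.

View a vector in $\mathbb R^J$ as one segment of length $k'$ per edge $uv$. Let $P$ be the orthogonal projection onto the vectors whose segments sum to zero and depend only on $v$. Thus $P$ averages the segments at each $v$ and centers the result.

For $x\in\mathbb R^T$, let $x',x''\in\mathbb R^J$ list its entries in the first and second periods of the windows. Define $\Sigma\succ0$ by
$$x^\top\Sigma^{-1}x=\|Px''\|^2+\varepsilon\|x''\|^2+\frac1\iota\Big(\|x'-x''\|^2+\sum_{t\text{ counting}}x_t^2\Big). \tag{11}$$

Finally, set all $r_t=0$. Then $c$ vanishes in the transition directions, and
$$T^2V(D)=\sup_g\frac{\mathcal L(g)^2}{\|g\|_D^2},$$
where
$$\mathcal L(g)=(\mathbb E^1-\mathbb E^0)\sum_tg_t(X_t),\qquad\|g\|_D^2=\mathbb E_D\big[g(X)^\top\Sigma^{-1}g(X)\big].$$
The whole instance is constructed in polynomial time.

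**Unsatisfiable case.** Let $g$ equal $\sigma_j(s)$ in both periods of window $j$, and zero in counting periods. In each window period, $\mathbb E^1\sigma_j$ and $-\mathbb E^0\sigma_j$ lie in $[1-\varepsilon/4,1]$. Hence $\mathcal L(g)\ge2J$.

Fix any design and put $x=g(X)$. Let $\tilde x\in\{\pm1\}^J$ be the sign pattern obtained by holding, in each block, the state occupied at the start of its first window. The vectors $x''$ and $\tilde x$ agree on undisturbed blocks, so
$$\mathbb E\|x''-\tilde x\|^2\le\varepsilon J/2 .$$

Let $d_v$ be the degree of $v$. Let $n_{v,r}$ count its neighbors $u$ whose held state is $(l,\pm)$ with $f_{uv}(l)=r$. Constant segments are annihilated by $P$, and the $b_r$ are orthogonal. Therefore
$$\|P\tilde x\|^2\le\sum_vd_v\,k'\sum_r\Big(\frac{n_{v,r}}{d_v}\Big)^2\le k'\sum_v\max_rn_{v,r}\le\varepsilon J .$$
The last step holds because labeling each $v$ by its most frequent $r$ satisfies at least $\sum_v\max_rn_{v,r}$ edges. It follows that $\mathbb E\|Px''\|^2\le3\varepsilon J$.

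The sign changes inside a window with probability at most $\eta_2$. Thus (11) gives
$$\|g\|_D^2\le3\varepsilon J+\varepsilon J+4\eta_2J/\iota=5\varepsilon J .$$
This holds for every design, so
$$T^2V^*\ge\frac{4J}{5\varepsilon}. \tag{12}$$

**Satisfiable case.** Let $(l_u)$ be the left labels of a satisfying labeling. Let $y\in\{\pm1\}^J$ be the sign pattern of the states $(l_u,+)$. Then $Py=y$. Mix the following three designs equally.

* $D_0$ is AD.
* $D_1$ selects a uniformly random state in each block.
* $D_2$ draws one fair sign $\chi$ and selects $(l_u,\chi)$ in every block $u$.

The last two choose their actions by fair coins during windows. Write $\|g\|_{(i)}$ for $\|g\|_{D_i}$.

Take any $g$. Let $\mu_j\pm w_j$ be the averages of its second-period values in window $j$, over the $Q$ state-action pairs of sign $\pm$. In both periods of window $j$, write
$$g=\mu_j+w_j\sigma_j(s)+\text{remainder}.$$
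Let $\tau_j$ be the largest absolute remainder in that window.

Under $D_1$, each state-action pair has probability at least $1/(4Q)$ in each window period. Any two pairs of equal sign therefore occur as the first and second pair of window $j$ with probability at least $\eta_1/(4Q^2)$. Moreover, $\tau_j$ is at most twice the largest difference between the first-period and second-period values of $g$ at two such pairs. The term $\|x'-x''\|^2/\iota$ in (11) gives
$$\|\tau\|^2\le\frac{16Q^2\iota}{\eta_1}\|g\|_{(1)}^2=\|g\|_{(1)}^2 . \tag{13}$$
The term $\varepsilon\|x''\|^2$ and Jensen's inequality give
$$\|g\|_{(1)}^2\ge\frac{\varepsilon}{4}\sum_j\{(\mu_j+w_j)^2+(\mu_j-w_j)^2\}\ge\frac\varepsilon2\|w\|^2 .$$
Since $\varepsilon\le1/2$, this implies
$$\varepsilon\|w\|\le\|g\|_{(1)} . \tag{14}$$

Under $D_2$, we have $\mathbb E\chi=0$, and $\mathbb E[\chi y_j\sigma_j(S_t)]\in[1-\varepsilon/4,1]$ in window $j$. With $x=g(X)$, we also have
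$$|\mathbb E(\chi\,y^\top x'')|=|\mathbb E(\chi\,y^\top Px'')|\le\sqrt J\,\|g\|_{(2)} .$$
Expanding $x''$, and then using (13) and (14), gives
$$\Big|\sum_jw_j\Big|\le\sqrt J\Big(\|g\|_{(2)}+\frac\varepsilon4\|w\|+\|\tau\|\Big)\le\sqrt J\Big(\|g\|_{(2)}+\frac54\|g\|_{(1)}\Big). \tag{15}$$

We now bound the contributions to $\mathcal L(g)$ in absolute value.

* The counting periods contribute at most $2\sqrt{T\iota}\,\|g\|_{(0)}\le2\sqrt J\|g\|_{(0)}$, by Cauchy–Schwarz and (11).
* The constants $\mu_j$ contribute nothing.
* The remainders contribute at most $4\sum_j\tau_j\le4\sqrt J\|g\|_{(1)}$, by (13).
* The terms $w_j\sigma_j$ contribute at most $4|\sum_jw_j|+\varepsilon\sqrt J\|w\|$. By (14) and (15), this is at most $\sqrt J(4\|g\|_{(2)}+6\|g\|_{(1)})$.

Adding these bounds and applying Cauchy–Schwarz,
$$\mathcal L(g)^2\le J\big(2\|g\|_{(0)}+10\|g\|_{(1)}+4\|g\|_{(2)}\big)^2\le360J\cdot\frac13\sum_{i=0}^2\|g\|_{(i)}^2 .$$
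Hence $T^2V^*\le360J$.

Together with (12), this gives a gap of $1/(450\varepsilon)$ between the two cases. Choose a rational $\varepsilon$ between $\kappa_0^{-1/c_1}$ and twice that number. By (10), $\kappa\le\kappa_0$, and part (i) follows with $c_*=1/(2c_1)$.

**Part (ii).** We use Theorem 3.1 of Bhattiprolu et al. (2018), which refines Briët et al. (2015). With $r=1$, and by the duality between the $2\to1$ and $\infty\to2$ norms, it states the following.

> For every $\varepsilon>0$, it is NP-hard to distinguish symmetric $T\times T$ matrices $\mathsf A$ for which $\mathsf Ay=y$ for some $y\in\{\pm1\}^T$ from those for which $\|\mathsf Az\|^2\le(\sqrt{2/\pi}+\varepsilon)^2T$ for all $z\in\{\pm1\}^T$.

Take $d=0$ and $\Sigma^{-1}=\mathsf A^2+\varepsilon I_T$. In the first case, use $Z=\pm y$ with a fair sign, and $W=2Z/T$. Lemma 5(b) gives $V^*\le4/T$. In the second case, Lemma 5(a) gives
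$$V^*\ge\frac{4}{T\{(\sqrt{2/\pi}+\varepsilon)^2+\varepsilon\}} .$$
The ratio of these bounds tends to $\pi/2$ as $\varepsilon\to0$.

**Finding designs.** In both reductions, the lower bound uses one explicit direction $h$. The lower bound on $c^\top h$ holds in both cases of the reduction. In the unsatisfiable case, $h^\top I(D)h$ is below a known threshold for every design.

Now suppose that, in the satisfiable case, $D$ achieves a constant ratio smaller than the gap. Since $h^\top I(D)h\ge(c^\top h)^2/V(D)$, this quantity exceeds the threshold by a constant factor. It is the mean of $g(X)^\top\Sigma^{-1}g(X)$, which is polynomially bounded. (In part (ii), the matrix $\mathsf A$ constructed in the cited paper is an orthogonal projection.) Simulating $D$ for polynomially many days therefore distinguishes the two cases, which would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### A.4 Proof of Theorem 3

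Both parts follow standard efficiency arguments. See Armstrong (2022) for related lower bounds for adaptive experiments.

**Part (i).** The set of matrices $I(D)$ is bounded and convex, and it contains $I(D^\circ)\succ0$. Mixing with $D^\circ$ shows that passing to its closure does not change the infimum in (2). The minimax theorem then gives
$$V^*=\sup_h\{2c^\top h-\mathcal J_\theta(h)\}=\sup_{h\ne0}\frac{(c^\top h)^2}{\mathcal J_\theta(h)},\qquad\mathcal J_\theta(h)=\sup_Dh^\top I(D)h . \tag{16}$$

For fixed $h$, the function $\theta\mapsto\mathcal J_\theta(h)$ is continuous. In the finite model, it is a maximum over the finitely many deterministic reward-blind designs. In the linear model, (1) is the mean of a quadratic form in $(1,\xi,Z)$ with coefficients continuous in $\theta$. The set of attainable laws of $(\xi,Z)$ does not depend on $\theta$, and has bounded second moments.

Consider the submodel $\theta+sh$. Write $\Sigma^{-1}=\mathsf U^\top\mathsf U$ with $\mathsf U$ lower triangular. The variable $(\mathsf Ue)_t$ is standard normal and independent of everything observed up to and including $A_t$. The variable $(\mathsf Ug(X))_t$ is known at that time. The assignment rules do not involve $s$, so the score of one day is
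$$\sum_t(\mathsf Ug(X))_t\,(\mathsf Ue)_t+\sum_t\ell_t .$$
These terms are martingale differences, both within and across days. Given the earlier days, their total variance is (1) for that day's design. The Fisher information of any experiment is therefore at most $n\mathcal J_{\theta+sh}(h)$.

Apply the van Trees inequality (Gill & Levit, 1995) with the squared-cosine prior on $|s|\le b'/\sqrt n$, whose information is $\pi^2n/b'^2$. With $b=b'\|h\|$, we obtain
$$\liminf_n\mathcal R_n(b)\ge\frac{(c^\top h)^2}{\mathcal J_\theta(h)+\pi^2/b'^2}.$$
Let $b'\to\infty$ and use (16).

The same argument with $g(X)=Z$ shows that, under Gaussian errors, the lower bound in Corollary 1 applies to every estimator. This remains true if the switchback is chosen adaptively from day to day.

**Part (ii).** All bounds below are uniform over true parameters $\vartheta'$ near $\vartheta$. Let $\delta_n=\|\hat\vartheta-\vartheta'\|$. The pilot estimator is bounded. Near the population values, it is a smooth function of sample means with finite fourth moments. Hence $\mathbb E\delta_n^4=O(n_0^{-2})$.

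Condition on the pilot. The remaining days are i.i.d., and $\hat D$ is reward-blind, so $e$ is independent of $X$. The design $\hat D$ gives $D^\circ$ a weight that is bounded away from zero, so $\hat h$ is bounded.

By the chain rule, the Kullback–Leibler divergence between the laws of $X$ under $\vartheta'$ and $\hat\vartheta$ is $O(\delta_n^2)$, uniformly over reward-blind designs. Their Hellinger distance is thus $O(\delta_n)$. In the linear model, all moments of the states are also bounded uniformly over designs. Expectations of bounded functions of $X$, or of polynomials of fixed degree with bounded coefficients, therefore differ by $O(\delta_n)$ under the two laws.

The reward means are affine in $\theta$. So are the transition probabilities in the finite model, and the transition means in the linear model. Taking conditional expectations term by term in (4) gives
$$\mathbb E\psi=\hat h^\top\tilde I\,(\theta'-\hat\theta).$$
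Here $\tilde I$ is the information matrix at $\hat\vartheta$, except that the outer expectation over state-action pairs is taken under $\vartheta'$. By the previous paragraph, $\tilde I=I_{\hat\vartheta}(\hat D)+O(\delta_n)$. Therefore
$$\mathbb E\psi=c(\hat\theta)^\top(\theta'-\hat\theta)+O(\delta_n^2).$$
By Taylor's theorem, the conditional bias of (4) is $O(\delta_n^2)$.

The second moment of $\psi$ depends on the error law only through $\Sigma$. The same comparison of laws gives
$$\mathbb E\psi^2=V_{\hat\vartheta}(\hat D)+O(\delta_n).$$
Applying Theorem 1 at $\hat\vartheta$,
$$n\,\mathrm{MSE}\le\frac n{n-n_0}(1+\varepsilon)\,\mathbb E\big[\rho(\hat\vartheta)V^*(\hat\vartheta)\big]+O(n_0^{-1/2})+O(n/n_0^2).$$

The function $\rho$ is continuous. The function $V^*$ is upper semicontinuous, because it is the infimum of the continuous functions $V_\vartheta(D)$ over reward-blind designs that give $D^\circ$ positive weight. Both are bounded on the parameter set. Finally, $\hat\vartheta\to\vartheta$ in probability, uniformly over $\|\theta'-\theta\|\le b/\sqrt n$, and $n/n_0^2\to0$. The claim follows. ∎
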